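# Sharp Last-Iterate Rates for Gradient Aggregation in Constrained Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal methods for constrained multi-objective reinforcement learning alternate between natural gradient steps on a mixture of the objectives and steps that repair violated constraints. Kim, Hong, Park, and Oh formulated a general update rule of this kind and gave an asymptotic guarantee, assuming that the objective weights converge. The known finite-time bounds for such updates are $O(T^{-1/2})$ and concern a randomly selected iterate. We determine the last-iterate rate of the unchanged rule. On every finite problem satisfying Slater's condition, the $T$th iterate is within $O(\log^2T/T)$ of the constrained-Pareto set for a suitable constant step size. It is within $O(T^{1-2p})$ for step sizes $t^{-p}$, $1/2<p<1$. The weights need only be bounded away from zero and vary slowly. They need not converge, and no coverage, uniqueness, or nondegeneracy condition is required. The constants depend on the problem. A single sixteen-action example shows that both bounds are tight for the rule, and that no step-size schedule guarantees a rate better than $\log^2T/T$.

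## 1 Introduction

Constrained multi-objective reinforcement learning (CMORL) seeks policies that meet safety constraints and cannot be improved in one objective without a loss in another. Such policies are called *constrained-Pareto (CP) optimal*. Gradient aggregation methods look for them without maintaining dual variables. They follow a weighted sum of the objective gradients while the policy is feasible, and a weighted sum of the violated constraints' gradients otherwise.

Kim et al. [1] describe this family by a *generalized policy update rule*, which underlies the analysis of their algorithm CoMOGA. Their main result, Theorem 4.2 of [1], asserts convergence to a CP optimal policy when the step sizes satisfy the Robbins–Monro condition and the objective weights converge. It gives no rate. Its proof bounds a weighted sum of optimality gaps over the feasible iterates, which controls only a subsequence. Moreover, the weights are usually computed from the current policy, so their convergence is hard to verify.

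We prove a finite-time theorem for the same rule. With step sizes $\alpha_t$ and $\tau_T=\sum_{t<T}\alpha_t$, the error of the last iterate is at most a constant times
$$
e^{-c\tau_T}+\max_t\alpha_t+\sum_t\alpha_t^2,
$$
where the maximum and the sum run over a final window of iterations. The objective weights only have to stay in a ball of fixed radius during that window. The speed at which they converge does not enter the bound, and they may drift forever. Choosing the step sizes gives $O(\log^2T/T)$, and we prove a matching lower bound.

The main difficulty is that the rule may repair a barely violated constraint while ignoring a badly violated one, for a constant fraction of the run. The usual KL potential can then grow by $\sum_t\alpha_t^2$, which bounds the distance only by the square root of that sum. We remove this loss by rounding each iterate to a nearby point that lies either exactly on a constraint boundary or safely on the same side as the iterate. The rounding is used only in the proof.

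## 2 Related Work

**Multi-Objective RL.** Besides [1], the closest work is by Gu et al. [3], who combine conflict-averse weights with constraint repair. They allow arbitrary bounded weights and obtain $O(T^{-1/2})$ for a randomly selected iterate. Their criterion is the smallest scalarized gap to a fixed comparator. We require slowly varying weights and bound the distance from the last iterate to the CP optimal set. Li et al. [4] study safe exploration with unknown dynamics and obtain $\tilde O(T^{-1/2})$ for an averaged occupancy measure. That is a statistical guarantee for a different algorithm, whereas we count policy updates.

**Constrained RL.** With one objective, the rule contains CRPO of Xu et al. [2], whose guarantee is also $O(T^{-1/2})$ for a randomly selected iterate. Last-iterate results are available for methods with dual variables and a fixed objective. Ding et al. [5] and Gladin et al. [6] obtain linear rates under coverage assumptions. Without coverage, Lu et al. [7] need $\tilde O(\epsilon^{-2})$ gradient evaluations with a bilevel method and $\tilde O(\epsilon^{-3.5})$ with a primal-dual method. None of these results applies to the switching rule. Our bound corresponds to $\tilde O(\epsilon^{-1})$ updates without coverage, with problem-dependent constants.

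**Proof Techniques.** We use the standard analysis of natural policy gradient (NPG) [8] and the conditional KL geometry of occupancy measures [9, 10]. Polyhedral error bounds [11] are known to accelerate Euclidean subgradient methods [12]. Our rounding lemma plays the role of the perceptron cycling theorem [13, 14], a version of which Harks [15] applies to last iterates of Frank–Wolfe. Its potential is adapted to intersections of hyperplanes, in the spirit of Dupuis and Ishii [16]. Our projection estimate is a nonlinear analogue of the bounds of Stewart [17] and Todd [18]. The new ingredient is a rounding that works in the NPG geometry, uniformly as occupancies approach zero.

## 3 Background

**Constrained Multi-Objective MDP.** Let $S$ and $A$ be finite state and action spaces, $\mathcal P$ a transition model, $\rho$ an initial distribution, and $\gamma\in(0,1)$ a discount factor. States that no policy can reach are discarded. Write $J_{R_i}(\pi)$ and $J_{C_k}(\pi)$ for the expected discounted sums of the rewards $R_1,\dots,R_N$ and costs $C_1,\dots,C_M$. The corresponding advantage functions are $A^\pi_{R_i}$ and $A^\pi_{C_k}$. The problem is
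$$
\operatorname{maximize}_\pi\ (J_{R_1}(\pi),\dots,J_{R_N}(\pi))\quad\text{s.t.}\quad J_{C_k}(\pi)\le d_k\ \ \forall k. \tag{1}
$$

**Definition 3.1 (CP Optimality).** A feasible policy is *CP optimal* if no feasible policy is at least as good in every objective and strictly better in one. It is *weakly CP optimal* if no feasible policy is strictly better in every objective.

**Occupancy Measures.** The occupancy measure of $\pi$ is $x^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$. Writing $\bar x(s)=\sum_ax(s,a)$, these measures form the polytope
$$
X=\{x\ge0:\ \bar x=(1-\gamma)\rho+\gamma\mathcal P^\top x\}. \tag{2}
$$
A point $x\in X$ is realized by $\pi_x(a|s)=x(s,a)/\bar x(s)$, and all returns are linear in $x$. Norms and distances are $\ell_1$ unless indicated otherwise.

For $\nu$ in the probability simplex $\Delta_N$, let $X^*(\nu)$ be the set of feasible $x\in X$ maximizing $\sum_i\nu_iJ_{R_i}(x)$. Its elements are weakly CP optimal, and they are CP optimal if $\nu$ is strictly positive. For $\mathcal V\subseteq\Delta_N$, put $X^*(\mathcal V)=\bigcup_{\nu\in\mathcal V}X^*(\nu)$. By linearity, the distance to $X^*(\mathcal V)$ controls every constraint violation and the error in every objective.

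## 4 Convergence Analysis

This section has three parts: **1)** the update rule, **2)** the last-iterate bound and its consequences, and **3)** a matching lower bound.

### 4.1 Generalized Policy Update

For tabular softmax policies, an NPG step multiplies the policy by an exponentiated advantage [8]. We state the rule of [1] in this form and also allow evaluation errors of size $\xi\in[0,1]$.

**Definition 4.1 (Admissible Run).** Let $\pi_0$ be strictly positive and $\alpha_t\in(0,\alpha_{\max}]$. A run is *admissible* if
$$
\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\Big(\frac{\alpha_t}{1-\gamma}\big(B_t(s,a)+E_t(s,a)\big)\Big),\qquad\|E_t\|_\infty\le\xi,
$$
and each step has one of the following two types.

- *Objective step.* Here $J_{C_k}(\pi_t)\le d_k+\xi$ for all $k$, and
$$B_t=\sum_i\nu^a_{t,i}A^{\pi_t}_{R_i}-\alpha_t\sum_k\lambda^a_{t,k}A^{\pi_t}_{C_k}.$$
- *Recovery step.* Here $J_{C_k}(\pi_t)\ge d_k-\xi$ whenever $\lambda^b_{t,k}>0$, and
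$$B_t=\alpha_t\sum_i\nu^b_{t,i}A^{\pi_t}_{R_i}-\sum_k\lambda^b_{t,k}A^{\pi_t}_{C_k}.$$

The weights satisfy $\nu^a_t\in\Delta_N$, $\lambda^b_t\in\Delta_M$, and $\nu^b_{t,i},\lambda^a_{t,k}\in[0,\lambda_{\max}]$, where $\lambda_{\max}\ge1$. Weights and step sizes may depend on the history in any way.

Every run of the rule in [1] is admissible with $\xi=0$. CRPO with tolerance $\xi$ is also admissible. We write $x_t=x^{\pi_t}$ and $\tau_t=\sum_{u<t}\alpha_u$.

### 4.2 Last-Iterate Convergence

Our only assumption on the problem is the one made in [1].

**Assumption 4.2 (Slater's Condition).** Some policy $\pi_f$ satisfies $J_{C_k}(\pi_f)\le d_k-\eta$ for all $k$, with $\eta>0$.

**Theorem 4.3.** *Let Assumption 4.2 hold, and let $\mathcal V\subseteq\Delta_N$ be nonempty and closed. There are constants $\varepsilon,c,K>0$ and $\vartheta\in(0,1/2]$, depending only on the problem, $\mathcal V$, $\pi_0$, $\lambda_{\max}$, and $\alpha_{\max}$, with the following property. For an admissible run and $T\ge1$, define*
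$$
\mathcal W_T=\{t<T:\tau_t\ge\vartheta\tau_T\},\qquad
\delta_T=e^{-c\tau_T}+\max_{t\in\mathcal W_T}\alpha_t+\sum_{t\in\mathcal W_T}\alpha_t^2+\xi\tau_T,
$$
*where an empty maximum is zero. Suppose that some $\nu\in\mathcal V$ satisfies*
$$
\|\nu^a_t-\nu\|\le\varepsilon\quad\text{at every objective step }t\in\mathcal W_T. \tag{3}
$$
*Then $\operatorname{dist}(x_T,X^*(\mathcal V))\le K\delta_T$.*

The proof is in Appendix B.3. Taking $\mathcal V=\{\bar\nu\}$ identifies the face that the iterates approach. Taking $\mathcal V=\{\nu:\min_i\nu_i\ge\nu_{\min}\}$ with $\nu_{\min}>0$ bounds the distance to the CP optimal set. Taking $\mathcal V=\Delta_N$ bounds the distance to the weakly CP optimal set. The radius $\varepsilon$ does not shrink with $T$, and the variation of the weights contributes no error term.

**Corollary 4.4.** *Let Assumption 4.2 hold, and consider admissible runs with $\xi=0$.*

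1. *If $\sum_t\alpha_t=\infty$, $\sum_t\alpha_t^2<\infty$, and $\nu^a_t\to\bar\nu$, then $\operatorname{dist}(x_T,X^*(\bar\nu))\to0$. For $\bar\nu$ outside a finite union of hyperplanes through the origin, $x_T$ converges to a single CP optimal point.*
2. *Let $\alpha_t=\Theta((t+1)^{-p})$ with $1/2<p<1$. Suppose that the weights eventually stay within $\varepsilon$ of a point of $\mathcal V$, or that they lie in $\mathcal V$ and satisfy $\|\nu^a_{t+1}-\nu^a_t\|=o(1/t)$. Then*
$$\operatorname{dist}(x_T,X^*(\mathcal V))=O(T^{1-2p}).$$
3. *Let (3) hold, and let $\alpha_t=b\log T/T$ for $t<T$, with $b\ge1/c$ fixed. Then*
$$\operatorname{dist}(x_T,X^*(\mathcal V))=O(\log^2T/T).$$
*The choice $\alpha_t=\log^2T/T$ needs no knowledge of $c$ and gives $O(\log^4T/T)$. Both bounds remain valid for $\xi\le\alpha_0$.*

The proof is in Appendix B.4. Part 1 has exactly the hypotheses of Theorem 4.2 of [1]. Its exceptional set cannot be dropped: Appendix A shows that the policy may otherwise fail to converge, or converge to a dominated policy. Part 2 covers weights that converge arbitrarily slowly, as well as weights that never converge.

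### 4.3 Lower Bound

For $\bar\nu\in\Delta_N$, let $\operatorname{Err}_{\bar\nu}(\pi)$ be the larger of the scalarized optimality gap and the maximum constraint violation. It is at most a constant times $\operatorname{dist}(x^\pi,X^*(\bar\nu))$.

**Theorem 4.5.** *There is a problem with one state, sixteen actions, two objectives, and four constraints that satisfies Assumption 4.2 and has the following property. For every sufficiently large $T$ and all $\alpha_0,\dots,\alpha_{T-1}\in(0,1]$, some run of the rule in [1], with uniform $\pi_0$ and $\nu^a_t\equiv\bar\nu=(\frac12,\frac12)$, satisfies*
$$
\operatorname{Err}_{\bar\nu}(\pi_T)\ge\frac{\log^2T}{200\,T}.
$$
*If $\tau_T\ge\frac12\log T$, the run also satisfies*
$$
\operatorname{Err}_{\bar\nu}(\pi_T)\ge\frac12\min\Big\{1,\sum_{t<T:\ \tau_t\ge0.8\tau_T}\alpha_t^2\Big\}.
$$

The proof is in Appendix B.5. The problem is fixed, while the run depends on $T$ and on the schedule. For $\alpha_t=(t+1)^{-p}$ with $1/2<p<1$, the second bound is $\Omega(T^{1-2p})$. Thus $T^{1-2p}$ and $\log^2T/T$ are the exact orders of the guarantees that hold over all runs of the rule. For $0\le p\le1/2$, no such guarantee tends to zero.

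## 5 Practical Implementation

Condition (3) can be enforced. Let $\mathcal V=\{\nu\in\Delta_N:\min_i\nu_i\ge\nu_{\min}\}$ with $0<\nu_{\min}\le1/N$. Let $\hat\nu_t\in\mathcal V$ be any proposed weights, such as CoMOGA's normalized multipliers projected onto $\mathcal V$. Starting from $\nu^a_0\in\mathcal V$, set
$$
\nu^a_{t+1}=\nu^a_t+\frac{\hat\nu_t-\nu^a_t}{(t+3)\log(t+3)},
$$
and place recovery weights only on violated constraints. The damping coefficients have infinite sum, so the coefficient of $\nu^a_0$ tends to zero.

By Corollary 4.4(2), step sizes of order $t^{-p}$ bring this method within $O(T^{1-2p})$ of the CP optimal set, with no assumption on the proposals. CoMOGA's step normalization is allowed when $0<g_{\min}\le g_{\max}<\infty$, since it changes each step size by a bounded factor. A damped direction need not avoid gradient conflicts at every step.

## 6 Conclusions and Limitations

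We have determined the last-iterate rate of the generalized policy update and replaced convergence of its weights by slow variation. The analysis is tabular, and feasibility holds up to $O(\delta_T)$. The constants involve Hoffman constants of the problem, and those produced by our proof are at least doubly exponential in $|S||A|$. The explicit bounds of [2, 3] may therefore be smaller at moderate $T$.

The lower bound uses the freedom in the recovery and second-order weights, so particular members of the family may be faster. We have not shown that the undamped CoMOGA multipliers always satisfy (3).

## Appendix A: Toy Examples

Both examples have one state, two actions, and a constraint with zero cost and threshold one. The step sizes satisfy the Robbins–Monro condition.

**Convergent weights need not give a convergent policy.** Give the actions reward vectors $(1-\gamma)(1,0)$ and $(1-\gamma)(0,1)$. Their log-odds change by $\alpha_t(\nu^a_{t,1}-\nu^a_{t,2})$. In phase $j=1,2,\dots$, set this weight difference to $(-1)^j/j$ until $(-1)^j$ times the log-odds exceeds one. Every phase ends because $\sum_t\alpha_t=\infty$. The weights converge to $(\frac12,\frac12)$, but the policy oscillates along the CP front.

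**A zero weight can give a dominated limit.** With reward vectors $(1,0)$ and $(1,1)$ and weights $(1,0)$, the policy never changes. The second action dominates it.

## Appendix B: Proofs

Index the $n=|S||A|$ state-action pairs by $i,j\in\{1,\dots,n\}$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the problem, $\pi_0$, $\lambda_{\max}$, $\alpha_{\max}$, and the fixed data of the statement being proved. They never depend on the run or on $T$.

We use two published facts.

- **Hoffman's bound** [11]. For every matrix $G$ there is $H_G$ such that $\operatorname{dist}(x,\{y:Gy\le q\})\le H_G\|(Gx-q)_+\|$ for all $x$ and all $q$ for which the set is nonempty.
- **Performance difference** (see [8]). For any reward $R$, policy $\pi$, and $y\in X$, we have $J_R(y)-J_R(\pi)=\langle y,A^\pi_R\rangle/(1-\gamma)$.

### B.1 Preliminary Lemmas

For $y,z\in X$ with $\operatorname{supp}y\subseteq\operatorname{supp}z$, define
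$$
D(y,z)=\sum_{i:\,y_i>0}y_i\log(\pi_y/\pi_z)_i=\mathrm{KL}(y\|z)-\mathrm{KL}(\bar y\|\bar z).
$$
For positive $x\in X$, the function $D(\cdot,x)$ is continuous on $X$. The first two lemmas collect standard facts.

**Lemma B.1.** *Let $x,y,z\in X$, with $x$ positive and $\operatorname{supp}y\subseteq\operatorname{supp}z$.*

*(a)* $\displaystyle(1-\gamma)\max\Big\{\sum_i(\sqrt{y_i}-\sqrt{z_i})^2,\ \tfrac12\|y-z\|^2\Big\}\le D(y,z)\le\sum_{i:\,z_i>0}\frac{(y_i-z_i)^2}{z_i}.$

*(b)* $\displaystyle D(y,x)-D(z,x)=D(y,z)+\sum_{i:\,z_i>0}(y_i-z_i)\log(\pi_z/\pi_x)_i.$

*(c) If $\|z-x\|\le x_i/2$, then $|\log(\pi_z/\pi_x)_i|\le4\|z-x\|/x_i$.*

*Proof.* By (2), joint convexity, and data processing, $\mathrm{KL}(\bar y\|\bar z)\le\gamma\,\mathrm{KL}(y\|z)$. Hence $(1-\gamma)\mathrm{KL}\le D\le\mathrm{KL}$, and (a) follows from the Hellinger, Pinsker, and $\chi^2$ inequalities. Part (b) follows by expanding the definition.

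For (c), write $i=(s,a)$. Both $z_i/x_i$ and $\bar z(s)/\bar x(s)$ differ from one by at most $\|z-x\|/x_i$. Now use $|\log(1+u)|\le2|u|$ for $|u|\le1/2$. ∎

Let $f_t=\sum_i\nu^a_{t,i}J_{R_i}$ at objective steps and $f_t=-\sum_k\lambda^b_{t,k}J_{C_k}$ at recovery steps. Put $\kappa_t=\alpha_t(\alpha_t+\xi)$.

**Lemma B.2.** *There are vectors $\zeta_t$ with $\|\zeta_t\|_\infty\lesssim\kappa_t$ such that, for every $y\in X$,*
$$
D(y,x_t)-D(y,x_{t+1})=\alpha_t\big(f_t(y)-f_t(x_t)\big)+\langle\zeta_t,y\rangle. \tag{4}
$$
*Moreover, $\|x_{t+1}-x_t\|\lesssim\alpha_t+\xi$ and $D(y,x_t)\lesssim1+\tau_t$.*

*Proof.* Let $A_t$ be the advantage under $\pi_t$ of the reward whose return is $f_t$. Define $\zeta_t$ by
$$\log(\pi_{t+1}/\pi_t)=\alpha_tA_t/(1-\gamma)+\zeta_t.$$
The second-order weights and $E_t$ contribute $O(\kappa_t)$ to $\zeta_t$. So does the logarithm of the normalizer, because $A_t(s,\cdot)$ is bounded and has mean zero under $\pi_t(\cdot|s)$. Pairing with $y$ and using the performance difference identity gives (4).

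Taking $y=x_{t+1}$ in (4) and using Lemma B.1(a) gives $\|x_{t+1}-x_t\|^2\lesssim\alpha_t\|x_{t+1}-x_t\|+\kappa_t$, which proves the second claim. Finally, $D(y,x_t)\le\max_i\log(1/\pi_t)_i$, and each step changes $\log\pi_t$ by $O(\alpha_t)$. ∎

**Lemma B.3.** *Fix a nonempty polytope $Y\subseteq X$. If $x\in X$ is positive and $e=\operatorname{dist}(x,Y)$ is below a positive constant depending on $Y$, then $\min_{y\in Y}D(y,x)\lesssim e$.*

*Proof.* Write a nearest point $y'\in Y$ as a convex combination of vertices. Let $v_{\min}$ be the smallest positive coordinate of any vertex of $Y$. Delete the vertices whose coefficients are below $2e/v_{\min}$, and renormalize to obtain $y\in Y$.

The deleted mass is $O(e)$, and at most $1/2$ for small $e$. Thus $\|y-x\|\lesssim e$ and $y\le2y'$. If $y_i>0$, then $y'_i\ge2e$, so $x_i\ge y'_i/2\ge y_i/4$. Therefore $|y_i-x_i|\le3x_i$ for every $i$, and Lemma B.1(a) gives $D(y,x)\le3\|y-x\|$. ∎

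We say that $x$ has *profile* $(\sigma,r)$ if
$$
\sigma_i/2-r\le x_i\le2\sigma_i+r\quad\forall i.
$$

**Lemma B.4.** *Fix a matrix $G$, and let $Y=\{y\in X:Gy\le q\}$. Let $r>0$ and let $x\in X$ be positive with profile $(\sigma,r)$. Order the coordinates so that $\sigma_1\ge\dots\ge\sigma_n\ge0$. Suppose that $y\in Y$, $\operatorname{dist}(x,Y)\le r$, $D(y,x)\le r$, and*
$$
D(y,x)\le D(z,x)+r^2/\sigma_i \tag{5}
$$
*whenever $\sigma_i>r$ and $z\in Y$ agrees with $y$ on all coordinates $j>i$. Then $\|y-x\|\lesssim r$, uniformly in $q$ and $\sigma$.*

*Proof.* We prove $|y_i-x_i|\lesssim r$ for $i=n,n-1,\dots,1$. Suppose this holds for all $j>i$. Apply Hoffman's bound to the nonempty set $\{z\in Y:z_j=y_j\ \forall j>i\}$. It contains a point $z$ with $\|z-x\|\le K'r$, where $K'\ge1$ is a constant.

If $\sigma_i\le32K'r/(1-\gamma)$, then $x_i\lesssim r$. Lemma B.1(a) gives $y_i\lesssim x_i+D(y,x)\lesssim r$, as required.

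Otherwise, every $j\le i$ satisfies
$$x_j\ge\sigma_i/4\ge8K'r/(1-\gamma),\qquad x_j/2\le z_j\le2x_j.$$
In particular, $\operatorname{supp}y\subseteq\operatorname{supp}z$. Put $u_j=|\sqrt{y_j}-\sqrt{z_j}|$ and $U^2=\sum_{j\le i}u_j^2$, so that $|y_j-z_j|\le u_j^2+3u_j\sqrt{x_j}$. Lemma B.1 and (5) give
$$
\begin{aligned}
(1-\gamma)U^2\le D(y,z)&\le\frac{r^2}{\sigma_i}+\sum_{j\le i}\big(u_j^2+3u_j\sqrt{x_j}\big)\frac{4K'r}{x_j}\\
&\le\frac{r^2}{\sigma_i}+\frac{1-\gamma}2U^2+\frac{24K'\sqrt n\,rU}{\sqrt{\sigma_i}}.
\end{aligned}
$$
Hence $U\lesssim r/\sqrt{\sigma_i}$. Since $r<\sigma_i$ and $x_i\le3\sigma_i$, we obtain $|y_i-z_i|\le U^2+3U\sqrt{x_i}\lesssim r$. This completes the induction. There are finitely many orderings, so one constant serves them all. ∎

Taking $\sigma=x$ shows that every minimizer $y$ of $D(\cdot,x)$ over $Y$ satisfies
$$
\|y-x\|\lesssim\operatorname{dist}(x,Y)+D(y,x). \tag{6}
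$$

### B.2 The Rounding Lemma

**Lemma B.5.** *Fix a finite family $\mathcal H$ of affine functions on $\mathbb R^n$. There are $K_0>1$ and $\beta_0\in(0,1]$ with the following property. Let $0<\beta\le\beta_0$, let $\sigma\in[0,1]^n$ have no coordinate in $(\beta,K_0\beta)$, and suppose that some point of $X$ has profile $(\sigma,\beta)$. Then*
$$
Y=\{y\in X:\ y_i=0\text{ whenever }\sigma_i\le\beta\}
$$
*is nonempty. Moreover, there is a bounded upper semicontinuous function $\varphi:Y\to[0,\infty)$ such that, for every positive $x\in X$ with profile $(\sigma,\beta)$, the function $F(y,x)=\varphi(y)-D(y,x)$ has two properties.*

*(i) If $y\in Y$ and $F(y,x)\ge\max_YF(\cdot,x)-\beta^2$, then $\|y-x\|\le K_0\beta$.*

*(ii) If $y$ maximizes $F(\cdot,x)$ over $Y$, $h\in\mathcal H$, and $h(y)>0$, then $h(y)>\beta$ and $h(x)>\beta$.*

*Proof.* We choose a large constant $Q$, then a large $K_0$, and then a small $\beta_0$. The constants $K_1,K_2,K_3$ below and all hidden constants are independent of these choices.

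Order the coordinates by decreasing $\sigma_i$, and let $1,\dots,m$ be those with $\sigma_i\ge K_0\beta$. A point with the given profile has mass at most $3n\beta$ on the other coordinates. If $Y$ were empty, that mass would have a positive minimum over the compact set $X$. There are finitely many possible index sets, so $Y$ is nonempty when $\beta_0$ is small. For positive $x$ with the given profile, Hoffman's bound and Lemma B.3 give
$$
\operatorname{dist}(x,Y)\lesssim\beta,\qquad\min_YD(\cdot,x)\lesssim\beta. \tag{7}
$$

**A finite family of affine spaces.** Let $L_0$ be the affine space defined by the equations in (2) and by $y_j=0$ for $j>m$. Then $Y=L_0\cap\mathbb R^n_{\ge0}$. For $0\le i\le m$, let $Z_i$ be the space of vectors parallel to $L_0$ that vanish on all coordinates $j>i$. Thus $Z_0=\{0\}$, $Z_{i-1}\subseteq Z_i$, and $\dim Z_i\le\dim Z_{i-1}+1$.

For a nonempty affine space $L\subseteq L_0$, define
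$$
I(L)=\{1\le i\le m:\ L+Z_i\ne L+Z_{i-1}\},\qquad\ell(L)=\sum_{i\in I(L)}2^i<2^{n+1}.
$$
The definition gives $I(L+Z_i)=I(L)\cap(i,m]$.

Suppose that $h\in\mathcal H$ is nonconstant on $L$, and write $h'$ for its linear part. Let $i\ge1$ be the least index for which some $v\in Z_i$ is parallel to $L$ and has $h'(v)=1$. Fix one such $v$ for each pair $(L,h)$, and set
$$
L^h=(L\cap\{h=0\})+Z_{i-1}.
$$
By minimality, $v\notin Z_{i-1}$, so $Z_i=Z_{i-1}+\mathbb Rv$. Since $L=(L\cap\{h=0\})+\mathbb Rv$, it follows that $i\notin I(L)$ and $L^h+Z_i=L+Z_i$.

The vector $v$ is not parallel to $L^h$. Otherwise $v=v'+v''$, with $v'$ parallel to $L$, $h'(v')=0$, and $v''\in Z_{i-1}$. Then $v''$ would contradict the minimality of $i$. Consequently,
$$
I(L^h)=\{i\}\cup\big(I(L)\cap(i,m]\big),\qquad\ell(L^h)\ge\ell(L)+1, \tag{8}
$$
where the inequality uses $2^i>\sum_{1\le j<i}2^j$.

Let $\mathcal L$ be the family generated from $L_0$ by the operations $L\mapsto L^h$. It is finite by (8). It is also closed under $L\mapsto L+Z_j$. This follows by induction, because $L_0+Z_j=L_0$, while $L^h+Z_j$ equals $L^h$ for $j<i$ and $L+Z_j$ for $j\ge i$. The family depends only on the ordering and on $m$. Hence only finitely many spaces $L$ and vectors $v$ occur over all choices of $\sigma$ and $\beta$.

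**The function $\varphi$.** Define
$$
\psi(L)=\sum_{j\in I(L)}\frac{Q^{2\ell(L+Z_{j-1})}\beta^2}{\sigma_j},\qquad
\varphi(y)=\max\{\psi(L):\ y\in L\in\mathcal L\}.
$$
The function $\varphi$ is upper semicontinuous. We have $0\le\varphi\le\beta$ once $K_0\ge nQ^{2^{n+2}}$.

Write $r_L=Q^{\ell(L)}\beta$. Since $\sigma_j\ge\sigma_i$ for $j\le i$, every $i\le m$ satisfies
$$
\psi(L)-\psi(L+Z_i)\le nr_L^2/\sigma_i. \tag{9}
$$
For the index $i$ defining $L^h$, equation (8) gives $\psi(L^h)=\psi(L+Z_i)+r_{L^h}^2/\sigma_i$. Therefore
$$
\psi(L^h)-\psi(L)\ge(Q^2-n)r_L^2/\sigma_i. \tag{10}
$$

**Proof of (i).** Choose $L\in\mathcal L$ with $y\in L$ and $\varphi(y)=\psi(L)$. By (7) and $0\le\varphi\le\beta$, we have $D(y,x)\lesssim\beta$.

If $i\le m$ and $z\in Y$ agrees with $y$ beyond coordinate $i$, then $z\in L+Z_i$. Near-maximality of $y$, together with (9) and $\sigma_i\le1$, gives
$$
D(y,x)\le D(z,x)+(n+1)r_L^2/\sigma_i.
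$$
Lemma B.4 therefore applies with $r$ a constant multiple of $r_L$. It yields
$$
\|y-x\|\le K_1r_L. \tag{11}
$$
This proves (i) once $K_0\ge K_1Q^{2^{n+1}}$.

**Proof of (ii).** Choose $L$ in the same way, and put $K_2=1+K_1\max_{h\in\mathcal H}\|h'\|_\infty$. By (11), it suffices to show that $h(y)>K_2r_L$. If $h$ is constant on $L$, then $h(y)$ belongs to a fixed finite set of positive numbers, and the claim holds for small $\beta_0$.

Otherwise, suppose that $0<h(y)\le K_2r_L$. Take the index $i$ and vector $v$ defining $L^h$, and set $z=y-h(y)v\in L^h$. Then $\|z-y\|\lesssim r_L$ and $\|z-x\|\le K_3r_L$, with $K_3\ge K_1$. For large $K_0$, all $j\le m$ satisfy $x_j\ge\sigma_j/4\ge2K_3r_L$. Hence $y_j,z_j\ge x_j/2>0$ for these $j$, and $z\in Y$.

The points $z$ and $y$ agree beyond coordinate $i$. Lemma B.1 and (11) give
$$
D(z,x)-D(y,x)\le\sum_{j\le i}\Big(\frac{(z_j-y_j)^2}{y_j}+|z_j-y_j|\frac{4K_1r_L}{x_j}\Big)\lesssim\frac{r_L^2}{\sigma_i}.
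$$
On the other hand, (10) gives $\varphi(z)-\varphi(y)\ge(Q^2-n)r_L^2/\sigma_i$. For large $Q$, this implies $F(z,x)>F(y,x)$, a contradiction. ∎

### B.3 Proof of Theorem 4.3

It suffices to treat $\mathcal V=\{\bar\nu\}$. Indeed, a general $\mathcal V$ is covered by finitely many balls with centers $\bar\nu\in\mathcal V$ and radii $\varepsilon(\bar\nu)/2$. We then take the smallest of these radii, the smallest $c$ and $\vartheta$, and the largest $K$.

Write $X^*=X^*(\bar\nu)$, $e_t=\operatorname{dist}(x_t,X^*)$, and $\delta=\delta_T$. The constant $c$ is specified in Step 2. We take $\varepsilon$ and $\vartheta$ sufficiently small; neither $c$ nor the hidden constants depend on them. Since $e_T\le2$, we may assume that $\delta$ is below a small constant, chosen last. Then $\tau_T$ is large, and $\mathcal W_T=[t_0,T)$ with $\tau_{t_0}\le\vartheta\tau_T+\alpha_{\max}$. Also,
$$
\xi\le\delta,\qquad\max_{t\in\mathcal W_T}\alpha_t\le\delta,\qquad\sum_{t\in\mathcal W_T}\kappa_t\le\delta.
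$$

Let $J^*$ be the optimal scalarized value, and define
$$
h_0=\sum_i\bar\nu_iJ_{R_i}-J^*,\qquad h_k=d_k-J_{C_k}\quad(1\le k\le M).
$$
Then $X^*=\{y\in X:h_k(y)\ge0,\ 0\le k\le M\}$, and $h_0$ vanishes on $X^*$. Put $\alpha^a_t=\alpha_t$ at objective steps and $\alpha^a_t=0$ at recovery steps. Write $\tau^a(u,v)=\sum_{u\le t<v}\alpha^a_t$.

At a recovery step, $f_t(y)-f_t(x_t)\ge-\xi$ for every $y\in X^*$. At an objective step, Hoffman's bound gives $e_t\lesssim(-h_0(x_t))_++\xi$. Since also $|h_0(x_t)|\lesssim e_t$, we have $-h_0(x_t)\ge c_1e_t-O(\xi)$ for a constant $c_1>0$, whatever the sign of $h_0(x_t)$. By (3) and (4), there is a constant $K_4$ such that all $y\in X^*$ and $t\in\mathcal W_T$ satisfy
$$
D(y,x_{t+1})\le D(y,x_t)-\alpha^a_t\big(c_1e_t-K_4\varepsilon\|y-x_t\|\big)+O(\kappa_t). \tag{12}
$$

**Step 1: The run enters a neighborhood of $X^*$.** Sum (4) over the window with $y=x^{\pi_f}$. The difference $f_t(y)-f_t(x_t)$ is at least $\eta-\xi\ge\eta/2$ at recovery steps, and it is bounded at objective steps. By Lemma B.2,
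$$
\tfrac\eta2(\tau_T-\tau_{t_0})\lesssim\tau^a(t_0,T)+1+\vartheta\tau_T.
$$
For small $\vartheta$ and large $\tau_T$, this gives $\tau^a(t_0,T)\ge c_2\tau_T$, with a constant $c_2>0$.

Let $u$ be the first time with $\tau^a(t_0,u)\ge c_2\tau_T/2$. Sum (12) over $[t_0,u)$ with any fixed $y\in X^*$, and divide by $\tau^a(t_0,u)$. We find $t_1\in[t_0,u)$ such that
$$
e_{t_1}\lesssim\varepsilon+\vartheta+1/\tau_T,\qquad\tau^a(t_1,T)\ge c_2\tau_T/2. \tag{13}
$$

**Step 2: A late iterate has error $O(\delta)$.** Let $\Phi_t=\min_{X^*}D(\cdot,x_t)$, attained at $y_t$. By Lemma B.1(a), Lemma B.3, and (6), there is a constant $\bar\Phi>0$ such that
$$
\Phi_t\le\bar\Phi\quad\Longrightarrow\quad\Phi_t\lesssim e_t\ \text{ and }\ \|y_t-x_t\|\lesssim e_t.
$$
For such $t$ and small $\varepsilon$, inequality (12) gives a constant $c_3\in(0,1]$ with
$$
\Phi_{t+1}\le\Phi_t-\tfrac{c_1}2\alpha^a_te_t+O(\kappa_t)\le(1-c_3\alpha^a_t)\Phi_t+O(\kappa_t). \tag{14}
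$$
By (13) and Lemma B.3, our choices ensure $\Phi_{t_1}\le\bar\Phi/2$. The error terms in (14) sum to $O(\delta)\le\bar\Phi/2$. By induction, $\Phi_t\le\bar\Phi$ and (14) hold throughout $[t_1,T)$.

Set $c=c_2c_3/2$. Let $t_2\ge t_1$ be the last time with $\tau^a(t_2,T)\ge1$. Then $\tau^a(t_2,T)\le2$, and (13) and (14) give
$$\Phi_{t_2}\lesssim e^{-c\tau_T}+\delta\lesssim\delta.$$
Summing the first inequality in (14) over $[t_2,T)$ now gives $\sum_{t_2\le t<T}\alpha^a_te_t\lesssim\delta$. Hence some $t_*\in[t_2,T)$ satisfies
$$
e_{t_*}\lesssim\delta,\qquad\Phi_{t_*}\lesssim\delta,\qquad\tau^a(t_*,T)\le2. \tag{15}
$$

**Step 3: The remaining iterates share a profile.** Put $\sigma=y_{t_*}$. Fix a coordinate $i$, and define
$$
Y_i=\{y\in X^*:y_i=\sigma_i\},\qquad\Psi_t=\min_{Y_i}D(\cdot,x_t).
$$
Then $\Psi_{t_*}\lesssim\delta$, and Lemma B.1(a) gives
$$
(\sqrt{x_{t,i}}-\sqrt{\sigma_i})^2\lesssim\Psi_t. \tag{16}
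$$
By Hoffman's bound,
$$\operatorname{dist}(x_t,Y_i)\lesssim e_t+|x_{t,i}-\sigma_i|\lesssim e_t+\sigma_i+\Psi_t.$$
By (6), the minimizer defining $\Psi_t$ is within $O(e_t+\sigma_i+\Psi_t)$ of $x_t$. These constants are uniform in $\sigma_i$.

Use that minimizer in (12). For small $\varepsilon$, the terms involving $e_t$ have a nonpositive sum, so
$$
\Psi_{t+1}\le\Psi_t+O(\varepsilon)\,\alpha^a_t(\sigma_i+\Psi_t)+O(\kappa_t).
$$
Since $\tau^a(t_*,T)\le2$, iteration gives $\Psi_t\lesssim\delta+\varepsilon\sigma_i$ on $[t_*,T]$. For small $\varepsilon$, (16) becomes
$$|\sqrt{x_{t,i}}-\sqrt{\sigma_i}|\le0.1\sqrt{\sigma_i}+O(\sqrt\delta).$$
Thus every $x_t$ with $t_*\le t\le T$ has profile $(\sigma,O(\delta))$.

**Step 4: Rounding carries the bound to time $T$.** Take $K_0$ and $\beta_0$ from Lemma B.5 for $\mathcal H=\{\pm h_0,\dots,\pm h_M\}$, and let $K_5$ be a large constant. Consider the $n+1$ numbers $\beta=K_5K_0^j\delta$, $0\le j\le n$. The intervals $(\beta,K_0\beta)$ are disjoint, so one of them contains no coordinate of $\sigma$. Fix this $\beta$. For small $\delta$, we have $\beta\le\beta_0$.

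By Step 3, (15), and Lemma B.2, we can choose $K_5$ so that all the remaining iterates have profile $(\sigma,\beta)$ and the following hold for $0\le k\le M$ and $t_*\le t<T$:
$$
\begin{gathered}
h_k(x_{t_*})\ge-\beta,\qquad\xi+|h_k(x_{t+1})-h_k(x_t)|\le\beta,\\
\|x_{t+1}-x_t\|\le\beta,\qquad3K_0\sum_{u\in\mathcal W_T}\|\zeta_u\|_\infty\le\beta.
\end{gathered}\tag{17}
$$

Let $Y$ and $F$ be given by Lemma B.5, and let $\hat y_t$ maximize $F(\cdot,x_t)$ over $Y$. If $h_k(\hat y_{t_*})<0$, property (ii) applied to $-h_k$ contradicts (17). Hence $\hat y_{t_*}\in X^*$, and $Y\cap X^*$ is nonempty. Let $y^*_t$ maximize $F(\cdot,x_t)$ over $Y\cap X^*$, and set
$$
\Gamma_t=F(\hat y_t,x_t)-F(y^*_t,x_t).
$$
We prove by induction that
$$
\Gamma_t\le3K_0\beta\sum_{t_*\le u<t}\|\zeta_u\|_\infty\le\beta^2. \tag{18}
$$
The second inequality follows from (17). The first holds at $t_*$ because $\Gamma_{t_*}=0$.

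Assume (18) at time $t<T$, and write $\hat y=\hat y_{t+1}$. If $\hat y\in X^*$, then $\Gamma_{t+1}=0$. Suppose therefore that $\hat y\notin X^*$. Property (i) applies to $y^*_t$ at $x_t$ and to $\hat y$ at $x_{t+1}$, so $\|\hat y-y^*_t\|\le3K_0\beta$. The definitions of the maximizers and (4) give
$$
\begin{aligned}
\Gamma_{t+1}-\Gamma_t&\le\big[F(\hat y,x_{t+1})-F(y^*_t,x_{t+1})\big]-\big[F(\hat y,x_t)-F(y^*_t,x_t)\big]\\
&\le\alpha_t\big(f_t(\hat y)-f_t(y^*_t)\big)+3K_0\beta\|\zeta_t\|_\infty.
\end{aligned}
$$
It remains to show that $f_t(\hat y)\le f_t(y^*_t)$.

- *Recovery step.* If $\lambda^b_{t,k}>0$, then $h_k(x_t)\le\xi$, so $h_k(x_{t+1})\le\beta$. Property (ii) gives $h_k(\hat y)\le0\le h_k(y^*_t)$. Multiplying by $\lambda^b_{t,k}$ and summing proves the claim.
- *Objective step.* For every $k\ge1$, we have $h_k(x_{t+1})\ge-\beta$, so property (ii) gives $h_k(\hat y)\ge0$. Since $\hat y\notin X^*$, we must have $h_0(\hat y)<0$. Property (ii) strengthens this to $h_0(\hat y)<-\beta$. Thus
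$$
f_t(\hat y)-f_t(y^*_t)\le-\beta+O(\varepsilon)K_0\beta\le0
$$
for small $\varepsilon$. This choice is possible because $K_0$ depends only on the problem and on $\bar\nu$.

This proves (18). Property (i) at time $T$ now gives
$$
e_T\le\|y^*_T-x_T\|\le K_0\beta\le K_5K_0^{n+1}\delta.\qquad∎
$$

### B.4 Proof of Corollary 4.4

**Part 1.** Since $\tau_T\to\infty$, the first index of $\mathcal W_T$ tends to infinity. Hence $\delta_T\to0$, and (3) eventually holds with $\mathcal V=\{\bar\nu\}$. This proves the first claim.

For the second, exclude every $\bar\nu$ with a zero coordinate. Also exclude every $\bar\nu$ orthogonal to a nonzero difference between the objective vectors of two vertices of the feasible polytope. For any remaining $\bar\nu$, all optimal vertices have the same objective vector. Each $y\in X^*(\bar\nu)$ is therefore optimal for all weights near $\bar\nu$.

It follows that $f_t(y)\ge f_t(x_t)$ at both types of step for large $t$. By (4),
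$$D(y,x_{t+1})\le D(y,x_t)+O(\alpha_t^2).$$
Choose $y$ to be a limit point of $(x_t)$, which lies in $X^*(\bar\nu)$ by the first claim. Along a subsequence, $D(y,x_t)\le\mathrm{KL}(y\|x_t)\to0$. Since $\sum_t\alpha_t^2<\infty$, the whole sequence $D(y,x_t)$ tends to zero. Thus $x_t\to y$, and $y$ is CP optimal because $\bar\nu$ is positive.

**Part 2.** Here $\tau_t=\Theta(t^{1-p})$, so $\mathcal W_T\subseteq[c'T,T)$ for some $c'>0$. Consequently, $\delta_T=O(T^{1-2p})$. The first hypothesis on the weights gives (3) for large $T$. Under the second, the total variation of the weights over $[c'T,T]$ tends to zero, so (3) eventually holds with $\nu=\nu^a_T$.

**Part 3.** For a constant step size $\alpha$ and $\xi\le\alpha$, we have $\delta_T\le e^{-c\alpha T}+\alpha+2\alpha^2T$. Substituting the two choices of $\alpha$ proves the claims. ∎

### B.5 Proof of Theorem 4.5

**The problem.** The actions are $(u,v,w,z)\in\{-1,1\}^2\times\{0,1\}^2$. After division by $1-\gamma$, the rewards and costs are
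$$
\begin{gathered}
R_1=-z-20w+v,\qquad R_2=-z-20w-v,\\
C_1=u-w,\qquad C_2=-u-w,\qquad C_3=v-w,\qquad C_4=-v-w.
\end{gathered}
$$
The returns are the expectations of these expressions, and all thresholds are zero. Taking $w=1$ with $u,v$ uniform verifies Slater's condition. The optimal scalarized value is zero, attained by $w=z=0$ with $u,v$ uniform.

Every iterate has the form $\pi\propto\exp(\theta_uu+\theta_vv+\theta_ww+\theta_zz)$, starting from $\theta=0$. Therefore
$$
\mathbb Eu=\tanh\theta_u,\qquad\mathbb Ev=\tanh\theta_v,\qquad\mathbb Ew\le e^{\theta_w},\qquad\mathbb Ez=(1+e^{-\theta_z})^{-1}.
$$
Write $\tau=\tau_T$. In the run with $\lambda^a_t\equiv0$, every iterate is strictly feasible, and
$$\theta_u=\theta_v=0,\qquad\theta_w=-20\tau_t,\qquad\theta_z=-\tau_t.$$
If $\tau<\frac12\log T$, its final gap is at least $(1+e^\tau)^{-1}\ge\frac12T^{-1/2}$, which suffices. Assume from now on that $\tau\ge\frac12\log T$.

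**Leaving the feasible set.** The steps with $\tau_t\in[0.7\tau,0.8\tau]$ have total size at least $0.1\tau-1$, which is at least one for large $T$. One of them, say $t_1$, has $\alpha_{t_1}\ge1/T$. Follow the preceding run until $t_1$, and take $\lambda^a_{t_1}=(0,1,0,1)$. After this step,
$$\theta_u=\theta_v=\alpha_{t_1}^2\ge T^{-2},\qquad\theta_w\le-14\tau.$$

All later steps will be recovery steps with $\nu^b_t=(1,0)$. Each increases $\theta_w$ by at most $\alpha_t$. Hence $\theta_w\le-13\tau$ and $\mathbb Ew\le T^{-6.5}$ for the rest of the run.

**Remaining infeasible.** Put $\mu=T^{-6}$. For $t_1<t\le T$, we maintain
$$
|\theta_u|\ge\mu,\qquad\theta_v\ge\sum_{t_1\le t'<t}\alpha_{t'}^2-2\mu(t-t_1-1). \tag{19}
$$
These inequalities hold at $t_1+1$, and they imply $\theta_v\ge T^{-2}-2T^{-5}\ge\mu$. Since $\tanh\mu>T^{-6.5}$, constraint 3 and one of constraints 1 and 2 are strictly violated.

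Give weight $q/\alpha_t$ to constraint 3 and the remaining weight to the violated one of constraints 1 and 2, where
$$
q=\begin{cases}0&\text{if }\big||\theta_u|-\alpha_t\big|\ge\mu,\\ \alpha_t+\mu-|\theta_u|&\text{otherwise.}\end{cases}
$$
Then $0\le q\le\min\{2\mu,\alpha_t\}$, so the weights are admissible. The new value of $|\theta_u|$ is $\big||\theta_u|-\alpha_t+q\big|\ge\mu$. The parameter $\theta_v$ changes by $\alpha_t^2-q$. This preserves (19).

**The final violation.** Let $\Sigma=\sum_{t_1\le t<T}\alpha_t^2\ge T^{-2}$. At time $T$, (19) gives $\theta_v\ge\frac34\Sigma$. Since $\tanh r\ge0.76\min\{1,r\}$ for $r\ge0$, for large $T$ we obtain
$$
J_{C_3}(\pi_T)\ge0.57\min\{1,\Sigma\}-T^{-6.5}\ge\tfrac12\min\{1,\Sigma\}.
$$
This proves the second bound, because $\tau_{t_1}\le0.8\tau$. Finally, the Cauchy–Schwarz inequality gives
$$
\Sigma\ge\frac{(0.2\tau)^2}T\ge\frac{\log^2T}{100\,T},
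$$
which proves the first. ∎
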